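# Tight Limits on Improving Maximin Booking Controls in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

Robust booking limits are usually optimized within a fixed class of controls. This leaves open how much more revenue an arbitrary adaptive policy could guarantee on a network.

We answer this question for the maximin criterion, when requests are divisible, they arrive in any order, and total demand lies in a box cut by $m$ linear inequalities. On every network, no policy improves on the partitioned booking limits of one linear program by more than the revenue that $m$ legs can earn. For an integer budget of uncertainty $\Gamma$, this program has the same value as that of Perakis and Roels (2010). The improvement is then at most $\Gamma/(\Gamma+1)$ times the revenue of the most valuable leg, and this bound is attained.

When the inequalities are lower bounds on nonnegative combinations of demands, a fraction $1/(m+1)$ of the adaptive optimum is guaranteed by one fixed limit per product, provided the limits may add up to more than capacity. For every $m$, no larger fraction is possible with such limits. The proof uses a fixed point. A fraction $1/(1+\sqrt m)^2$ can be obtained in polynomial time, for arbitrary inequalities.

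## 1. Introduction

A carrier without reliable forecasts can describe demand by an uncertainty set and choose the booking control with the largest guaranteed revenue. Perakis and Roels (2010) developed this approach to network revenue management (RM). They showed that, when each demand lies in an interval, it is maximin optimal to partition the capacity among the products. Because that solution plans for the lowest demand for every product, they added a budget of uncertainty $\Gamma$ and found the best partition with a linear program (LP). They observed that partitions need not remain optimal once demands are linked, but did not bound the loss.

In this paper, we determine how far their guarantee can be improved. Our benchmark $\varphi^*$ is the revenue guaranteed by the best non-anticipating policy, which may nest classes, update bid prices, or re-optimize after every request. As in their model, sales are continuous and the order of arrivals is arbitrary. The uncertainty set is a box with $m$ side constraints, so that intervals correspond to $m=0$ and a budget to $m=1$. We obtain three results.

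- **Adaptivity is worth at most $m$ legs.** The benchmark exceeds the value of the partition LP by at most the revenue of the $m$ most valuable legs (Proposition 1). For an integer budget, the exact worst-case coefficient of the single leg is $\Gamma/(\Gamma+1)$ (Corollary 1).
- **One limit per product guarantees $\varphi^*/(m+1)$.** This holds when the side constraints are of covering type and the limits may oversubscribe the legs (Proposition 2). The constant is tight for these limits, for every $m$ (Proposition 3). For a budget it equals $1/2$, whereas partitions may guarantee only $\varphi^*/(\Gamma+1)$.
- **Limits that guarantee $\varphi^*/(1+\sqrt m)^2$ can be computed in polynomial time**, for arbitrary side constraints (Proposition 4).

None of these coefficients depends on the size of the network, the length of the itineraries, or the fares. The multiplicative guarantees cannot be obtained by comparison with perfect hindsight, whose worst-case revenue can exceed $\varphi^*$ by an unbounded factor even when $m=1$ (§6.2). We instead construct an adversary that holds a vector of bid prices and moves it in response to the policy's decisions.

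**Literature Review.** On a single leg, Ball and Queyranne (2009) and Lan et al. (2008) established the worst-case optimality of nested booking limits, respectively without demand information and with interval information. Lan (2023) treated an adjustable regret criterion. Golrezaei et al. (2023) designed adaptive protection levels for one resource and a convex uncertainty set, under ratio criteria. For networks, the closest work is Perakis and Roels (2010), whose budget model follows Bertsimas and Sim (2004). Beyond the interval case, we know of no earlier guarantee for booking limits against the optimal adaptive maximin policy on general networks.

Our LP uses affine decision rules in the sense of Ben-Tal et al. (2004). For two-stage robust covering with nonnegative recourse, $n$ variables, and a budget, El Housni and Goyal (2021) proved that affine rules lose a factor $O(\log n/\log\log n)$. Online fractional packing also admits logarithmic guarantees (Buchbinder and Naor 2009). In both settings the benchmark sees all demand before allocating. The factor $\Gamma+1$ in Corollary 1 has a counterpart in network interdiction (Bertsimas et al. 2016).

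We borrow several techniques. The price moves resemble pipage rounding (Ageev and Sviridenko 2004). The "$m$ legs" form of Proposition 1 recalls the duality gap estimates of Aubin and Ekeland (1976), although our problem does not separate by leg. Proposition 2 uses the constraint-dropping argument of Beck and Fiala (1981) and a logarithmic term in the manner of Eisenberg and Gale (1959). Proposition 4 prunes an LP by a threshold, as in Lenstra et al. (1990).

**Outline.** Section 2 states the model, and §3 constructs the adversary. We analyze partitions in §4 and overlapping limits in §5. Section 6 gives two examples, and §7 concludes.

**Notations.** Bold letters denote vectors and matrices, and a prime denotes transposition. The matrix $\mathbf A$ has entries $a_{kj}$, columns $\mathbf A_j$, and rows $\mathbf a_k'$, and similarly for $\mathbf G$. Minima of vectors are componentwise, and $t^+=\max\{t,0\}$.

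## 2. Problem Statement

There are $K$ legs with capacities $\mathbf c>\mathbf 0$ and $N$ products with fares $\mathbf r>\mathbf 0$. A unit of product $j$ consumes $\mathbf A_j\ge\mathbf 0$. We say that $j$ *uses* leg $k$ if $a_{kj}>0$.

**Uncertainty Set.** Let $\mathbf 0\le\mathbf l\le\mathbf u$ be finite demand bounds. Put $\boldsymbol\Delta=\mathbf u-\mathbf l$ and $d_j(\boldsymbol\theta)=l_j+\theta_j\Delta_j$. Total demand lies in the nonempty set

$$
\mathcal P=\{\mathbf d(\boldsymbol\theta):\boldsymbol\theta\in\Theta\},\qquad
\Theta=\{\boldsymbol\theta\in[0,1]^N:\mathbf G\boldsymbol\theta\ge\mathbf h\},
$$

where $\mathbf G$ has $m$ rows. Every box cut by $m$ linear inequalities has this form. The side constraints are of *covering type* if $\mathbf G\ge\mathbf 0$. Examples include lower bounds on the total demand in a market or a fare class.

The *budget set* with nominal demand $\boldsymbol\mu$ and deviations $\boldsymbol\sigma$ has $\mathbf u=\boldsymbol\mu$, $\mathbf l=\boldsymbol\mu-\boldsymbol\sigma$, and the single covering constraint $\sum_j(1-\theta_j)\le\Gamma$. Allowing upward deviations as well changes none of our results. Our adversaries never use them, and a policy can disregard demand above $\boldsymbol\mu$.

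**Policies.** A demand process is a finite sequence of requests, each specifying a product and a quantity, whose totals lie in $\mathcal P$. A policy accepts any part of each request, subject to capacity and using only the past. Its *guarantee* is the infimum of its revenue over all demand processes, and $\varphi^*$ is the supremum of the guarantees of all policies.

It suffices to consider deterministic policies. Indeed, accepting the expected quantities of a randomized policy is feasible and earns that policy's expected revenue on every fixed sequence.

**Booking Limits.** A booking limit control specifies a family $\mathcal S$ of sets of products and limits $y_S\ge0$. It accepts as much as possible while the sales $\mathbf v$ satisfy $\mathbf A\mathbf v\le\mathbf c$ and $\sum_{j\in S}v_j\le y_S$ for all $S\in\mathcal S$. This is the class studied by Perakis and Roels (2010).

When $\mathcal S$ consists of the singletons, we speak of *product limits* $\mathbf y$ and write $\varphi(\mathbf y)$ for their guarantee. Their final sales satisfy $\mathbf v\le\min\{\mathbf y,\mathbf d\}$, and

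$$
v_j<\min\{y_j,d_j\}\quad\Longrightarrow\quad \mathbf a_k'\mathbf v=c_k\ \text{ for some leg $k$ used by $j$}. \tag{1}
$$

Product limits form a *partition* if $\mathbf A\mathbf y\le\mathbf c$. In that case $\mathbf v=\min\{\mathbf y,\mathbf d\}$.

**The Partition LP.** We split each limit into a part $x_j$ for sure demand and a part $z_j$ for uncertain demand. Define

$$
X(\mathbf A)=\{(\mathbf x,\mathbf z):\mathbf 0\le\mathbf x\le\mathbf l,\ \mathbf 0\le\mathbf z\le\boldsymbol\Delta,\ \mathbf A(\mathbf x+\mathbf z)\le\mathbf c\},
\qquad
f(\mathbf x,\mathbf z;\boldsymbol\theta)=\sum_j r_j(x_j+\theta_jz_j).
$$

For $\mathbf y=\mathbf x+\mathbf z$, the quantity $x_j+\theta_jz_j$ is at most both $y_j$ and $d_j(\boldsymbol\theta)$. Hence

$$
\mathbf r'\min\{\mathbf y,\mathbf d(\boldsymbol\theta)\}\ge f(\mathbf x,\mathbf z;\boldsymbol\theta). \tag{2}
$$

Let $Z(\mathbf A,\boldsymbol\theta)$ be the maximum of $f(\cdot\,;\boldsymbol\theta)$ over $X(\mathbf A)$. By (2), some partition guarantees

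$$
\varphi^{LP}=\max_{(\mathbf x,\mathbf z)\in X(\mathbf A)}\ \min_{\boldsymbol\theta\in\Theta}f(\mathbf x,\mathbf z;\boldsymbol\theta)=\min_{\boldsymbol\theta\in\Theta}Z(\mathbf A,\boldsymbol\theta), \tag{3}
$$

where the second equality is the minimax theorem. Dualizing the inner minimum turns (3) into an LP of polynomial size. LP duality also gives

$$
Z(\mathbf A,\boldsymbol\theta)=\min_{\mathbf q\ge\mathbf 0}\Big\{\mathbf q'\mathbf c+\sum_j l_j(r_j-\mathbf q'\mathbf A_j)^++\sum_j\Delta_j(\theta_jr_j-\mathbf q'\mathbf A_j)^+\Big\}. \tag{4}
$$

For a budget set with integer $\Gamma$, the vertices of $\Theta$ are binary. At these vertices, (2) is an equality when $\mathbf x=\min\{\mathbf y,\mathbf l\}$. Thus $\varphi^{LP}$ is then the guarantee of the best partition, which is the value computed in Proposition 8 of Perakis and Roels (2010).

## 3. A Bid-Price Adversary

Fix a deterministic policy, a vector $\bar{\boldsymbol\theta}\in[0,1]^N$, and a matrix $\tilde{\mathbf A}$ with $\mathbf 0\le\tilde{\mathbf A}\le\mathbf A$. Let $\mathbf q$ attain the minimum in (4) for $Z(\tilde{\mathbf A},\bar{\boldsymbol\theta})$.

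**Prices and Levels.** The adversary opens by requesting $l_j$ units of every product $j$. For bookkeeping, we then add a *dummy leg* $K+j$ of capacity $\Delta_j$ for each product. It is consumed only by later sales of $j$, with $a_{K+j,j}=1$. The initial prices are

$$
p_k=q_k\quad(k\le K),\qquad p_{K+j}=(\bar\theta_jr_j-\mathbf q'\tilde{\mathbf A}_j)^+ .
$$

Choose $\kappa_j\in[0,1]$ such that $\kappa_j\,\mathbf q'\tilde{\mathbf A}_j=\min\{\bar\theta_jr_j,\mathbf q'\tilde{\mathbf A}_j\}$. Define the constants $e_{kj}=\kappa_j\tilde a_{kj}/r_j$ for real legs and $e_{kj}=a_{kj}/r_j$ for dummy legs. For all legs,

$$
0\le r_je_{kj}\le a_{kj}. \tag{5}
$$

The adversary maintains nonnegative prices $\mathbf p$ and a set $U$ of *pending* products, initially all of them. The *level* of product $j$ is

$$
\theta_j=\sum_{k=1}^{K+N}e_{kj}p_k\quad\text{if } j\in U,\qquad \theta_j=1\quad\text{otherwise}.
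$$

Initially $\boldsymbol\theta=\bar{\boldsymbol\theta}$.

**Potential.** Let $R$ be the revenue collected so far, and let $\mathbf s\ge\mathbf 0$ be the remaining capacities of all $K+N$ legs. The potential is $\Phi=R+\mathbf p'\mathbf s$. If $\mathbf v\le\mathbf l$ denotes the opening sales, then initially

$$
\Phi=\mathbf q'\mathbf c+\sum_j(r_j-\mathbf q'\mathbf A_j)v_j+\sum_jp_{K+j}\Delta_j\le Z(\tilde{\mathbf A},\bar{\boldsymbol\theta}). \tag{6}
$$

The dummy legs of pending products are untouched, so

$$
R+\sum_{j\in U}p_{K+j}\Delta_j\le\Phi. \tag{7}
$$

A pending product $j$ is *covered* if $\sum_{k=1}^{K+N}a_{kj}p_k\ge r_j$. By (5), a pending product of level one is covered. To *release* $j$ is to request $\Delta_j$ units of it and remove it from $U$. If the policy accepts $v$ units, the potential changes by $(r_j-\sum_ka_{kj}p_k)v$. Releasing a covered product therefore never increases $\Phi$, whatever the policy does.

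The next lemma shows that the adversary can concentrate the prices on a few legs at no cost.

**Lemma 1.** *Let $I$ be a set of rows of $\mathbf G$, and let $\mathcal K$ be a set of real or dummy legs. From any state with $\boldsymbol\theta\le\mathbf 1$, the adversary can reach, by changing prices and releasing covered products, a state in which:*

*(a) $\Phi$ has not increased, and the values $\mathbf g_i'\boldsymbol\theta$ for $i\in I$ and the prices outside $\mathcal K$ are unchanged;*

*(b) every pending product has level below one, and also had level below one at the start;*

*(c) at most $|I|$ legs of $\mathcal K$ have a positive price.*

*Proof.* Repeat the following round. Release every pending product of level one, and stop if (c) holds. Otherwise, the $|I|$ homogeneous equations

$$
\sum_{j\in U}g_{ij}\sum_ke_{kj}\delta_k=0,\qquad i\in I,
$$

have a nonzero solution $\boldsymbol\delta$ supported on the positively priced legs of $\mathcal K$. Choose its sign so that $\boldsymbol\delta'\mathbf s\le0$ and $\boldsymbol\delta$ has a negative component. This is possible because $\boldsymbol\delta'\mathbf s<0$ forces a negative component, while either sign is available if $\boldsymbol\delta'\mathbf s=0$.

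Move $\mathbf p$ along $\boldsymbol\delta$ until a positive price falls to zero or a pending level reaches one. No request is sent during the move, so $R$ and $\mathbf s$ are fixed. Both the move and the releases preserve (a).

Each move either sets a price to zero permanently or leads to a release. The procedure therefore stops, and (b) and (c) then hold. □

## 4. Partitioned Booking Limits

We now bound what any policy can add to the partition LP. The most that leg $k$ can earn from uncertain demand is

$$
W_k=\max\{\mathbf r'\mathbf v:\ \mathbf 0\le\mathbf v\le\boldsymbol\Delta,\ \mathbf a_k'\mathbf v\le c_k,\ v_j=0\text{ if }a_{kj}=0\}.
$$

Let $W^{(m)}$ be the sum of the $m$ largest of $W_1,\dots,W_K$, or of all of them if $m>K$.

**Proposition 1.** *For every network and every uncertainty set with $m$ side constraints,*

$$
\varphi^{LP}\le\varphi^*\le\varphi^{LP}+W^{(m)}.
$$

*Proof.* The first inequality was shown in §2. For the second, fix a policy. Start the adversary with $\tilde{\mathbf A}=\mathbf A$ and with a minimizer $\bar{\boldsymbol\theta}$ of $Z(\mathbf A,\cdot)$ over $\Theta$. Apply Lemma 1 to all rows and all legs. In the resulting state, $\Phi\le\varphi^{LP}$ by (6), $\boldsymbol\theta\in\Theta$, and at most $m$ legs have a positive price.

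The adversary ends by requesting $\theta_j\Delta_j$ units of each pending product. Total demand is then $\mathbf d(\boldsymbol\theta)\in\mathcal P$. Among these last requests, those using a positively priced real leg earn at most $W^{(m)}$ in total. Every other pending product has $r_j\theta_j=p_{K+j}$, so it earns at most $p_{K+j}\Delta_j$. By (7), the total revenue is at most $\Phi+W^{(m)}$. □

With $m=0$, we recover the optimality of partitions under interval uncertainty. For a budget, a different last step gives the exact coefficient.

**Corollary 1.** *Suppose that every product uses some leg and that $\mathcal P$ is a budget set with integer $\Gamma$. Then*

$$
\varphi^*\le\min\Big\{\varphi^{LP}+\frac{\Gamma}{\Gamma+1}\max_kW_k,\ \ (\Gamma+1)\,\varphi^{LP}\Big\}.
$$

*Proof.* Take the state given by Lemma 1 in the previous proof. Withhold the $\Gamma$ pending products of lowest level, or all of them if there are fewer. Request $\Delta_j$ units of each of the others. Total demand lies in $\mathcal P$. Let $\mathbf v$ be the sales from these last requests, and let $Q=\mathbf r'\mathbf v$.

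A requested product $j$ has a level at least as high as those of the $\Gamma$ withheld products. The budget constraint gives $(\Gamma+1)(1-\theta_j)\le\Gamma$, that is, $\theta_j\ge1/(\Gamma+1)$. By (5),

$$
\frac{Q}{\Gamma+1}\le\sum_j\theta_jr_jv_j\le\sum_kp_k\sum_ja_{kj}v_j\le\mathbf p'\mathbf s .
$$

Hence $R+Q/(\Gamma+1)\le\Phi\le\varphi^{LP}$.

The requested products have positive levels, so they all use the only positively priced leg. If that leg is a dummy, there is at most one such product. In either case they share a real leg, so $Q\le\max_kW_k$. Both bounds on the revenue $R+Q$ follow. □

Both bounds are attained for every $\Gamma$ (§6.1). The first has a direct practical meaning. If no leg can earn more than 1% of the LP value from uncertain demand, then nesting, dynamic bid prices, and re-optimization together raise the guarantee by less than 1%. This is so even when the budget is large enough to affect every leg at once.

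## 5. Overlapping Booking Limits

Proposition 1 says little when a few legs can earn as much as the whole guarantee. We show that it then suffices, up to a factor $m+1$, to drop the requirement $\mathbf A\mathbf y\le\mathbf c$.

### 5.1 Performance Guarantee

Suppose that the goal is a revenue of $T$. A full leg does no harm once $T$ has been collected. Each capacity constraint therefore needs to count only the most capacity-consuming sales worth $T$. Which sales these are depends on the limits, and this leads to a fixed point.

**Proposition 2.** *For every network and every uncertainty set with $m$ side constraints of covering type, there are product limits $\mathbf y$ such that $\varphi(\mathbf y)\ge\varphi^*/(m+1)$.*

*Proof.* If $\mathbf g_i'\mathbf 1=h_i$ for some row, that row forces $d_j=u_j$ whenever $g_{ij}>0$. Setting $l_j=u_j$ for those products and deleting the row leaves $\mathcal P$ unchanged and lowers $m$. We may thus assume that $\mathbf G\mathbf 1>\mathbf h$. We may also assume that $T=\varphi^*/(m+1)$ is positive.

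*Step 1: The limits.* For $\boldsymbol\lambda>\mathbf 0$, define

$$
\Lambda(\mathbf x,\mathbf z,\boldsymbol\lambda)=\min_{\boldsymbol\theta\in[0,1]^N}\Big\{f(\mathbf x,\mathbf z;\boldsymbol\theta)+\boldsymbol\lambda'(\mathbf h-\mathbf G\boldsymbol\theta)+T\sum_{i=1}^m\ln\lambda_i\Big\}, \tag{8}
$$

and let $\psi(\mathbf x,\mathbf z)=\max_{\boldsymbol\lambda>\mathbf 0}\Lambda(\mathbf x,\mathbf z,\boldsymbol\lambda)$. The function $\Lambda$ is jointly concave. Taking $\boldsymbol\theta=\mathbf 1$ shows that it tends to $-\infty$ when any $\lambda_i$ tends to $0$ or $\infty$, so the maximum is attained. Thus $\psi$ is finite and concave on $\mathbb R^{2N}$, and hence continuous.

For $\boldsymbol\Xi\in[0,1]^{K\times N}$, let $\mathbf A^{\Xi}$ have entries $\xi_{kj}a_{kj}$. We seek $(\mathbf x,\mathbf z,\boldsymbol\Xi)$ with two properties. First, $(\mathbf x,\mathbf z)$ maximizes $\psi$ over $X(\mathbf A^{\Xi})$. Second, with $\mathbf y=\mathbf x+\mathbf z$, each row $k$ of $\boldsymbol\Xi$ solves

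$$
\max\Big\{\sum_j\xi_{kj}a_{kj}y_j:\ \sum_j\xi_{kj}r_jy_j\le T,\ \ 0\le\xi_{kj}\le1\ \ \forall j\Big\}. \tag{9}
$$

Both problems maximize a continuous function, concave in the decision variables, over a nonempty compact convex set. These sets vary continuously with the parameters. Their graphs are closed, and shrinking a feasible point toward zero makes all parameter-dependent constraints strict, because $\mathbf c>\mathbf 0$ and $T>0$.

By Berge's maximum theorem, the solution sets are nonempty, compact, and upper hemicontinuous. They are also convex. Kakutani's theorem, applied on $[\mathbf 0,\mathbf l]\times[\mathbf 0,\boldsymbol\Delta]\times[0,1]^{K\times N}$, gives the required point.

Let $\boldsymbol\lambda$ attain $\psi(\mathbf x,\mathbf z)$. Then $(\mathbf x,\mathbf z,\boldsymbol\lambda)$ maximizes $\Lambda$ over $X(\mathbf A^\Xi)\times(0,\infty)^m$. The supergradients of $\Lambda$ are the gradients of the braced expression in (8) at its minimizers $\boldsymbol\theta$. The first-order condition therefore provides a minimizer $\bar{\boldsymbol\theta}$ such that

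$$
\mathbf g_i'\bar{\boldsymbol\theta}=h_i+T/\lambda_i\quad\forall i,
\qquad
f(\mathbf x,\mathbf z;\bar{\boldsymbol\theta})=Z(\mathbf A^\Xi,\bar{\boldsymbol\theta})=:\bar Z. \tag{10}
$$

The coefficient of $\theta_j$ in (8) is $r_jz_j-\boldsymbol\lambda'\mathbf G_j$. Since $\bar{\boldsymbol\theta}$ is a minimizer,

$$
\bar\theta_j<1\quad\Longrightarrow\quad\boldsymbol\lambda'\mathbf G_j\le r_jz_j\le r_jy_j. \tag{11}
$$

*Step 2: $\varphi(\mathbf y)\ge\min\{T,\bar Z-mT\}$.* Consider a process with total demand $\mathbf d=\mathbf d(\boldsymbol\theta)$, where $\boldsymbol\theta\in\Theta$. Suppose that its final sales satisfy $\mathbf r'\mathbf v<T$. We claim that $\mathbf v=\min\{\mathbf y,\mathbf d\}$.

If not, (1) gives a product $j$ with $v_j<y_j$ that uses a full leg $k$. Raising $v_j$ slightly yields $\hat{\mathbf v}\le\mathbf y$ with $\mathbf r'\hat{\mathbf v}\le T$ and $\mathbf a_k'\hat{\mathbf v}>c_k$. The componentwise ratios of $\hat{\mathbf v}$ to $\mathbf y$, with $0/0=0$, are feasible in (9) and have value above $c_k$. But the optimal value of (9) is at most $c_k$, because $(\mathbf x,\mathbf z)\in X(\mathbf A^\Xi)$. This proves the claim.

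By (2), the inequality $\mathbf G\boldsymbol\theta\ge\mathbf h$, the minimality of $\bar{\boldsymbol\theta}$, and (10),

$$
\mathbf r'\mathbf v\ \ge\ f(\mathbf x,\mathbf z;\boldsymbol\theta)+\boldsymbol\lambda'(\mathbf h-\mathbf G\boldsymbol\theta)\ \ge\ \bar Z+\boldsymbol\lambda'(\mathbf h-\mathbf G\bar{\boldsymbol\theta})=\bar Z-mT.
$$

*Step 3: $\varphi^*\le\bar Z$.* Fix any policy, and start the adversary with $\bar{\boldsymbol\theta}$ and $\tilde{\mathbf A}=\mathbf A^\Xi$. By (6), $\Phi\le\bar Z$. In this step $\boldsymbol\theta$ denotes the current levels, and the dummy prices are never changed.

Define $\omega_j=p_{K+j}/r_j$ for pending products and $\omega_j=1$ for the others. Then $\mathbf 0\le\boldsymbol\omega\le\boldsymbol\theta$, and $\boldsymbol\omega$ can only increase. The adversary keeps a set $I$ of active rows, initially all of them, and maintains

$$
\mathbf g_i'\boldsymbol\theta\ge h_i+T/\lambda_i\quad(i\in I),\qquad
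\mathbf g_i'\boldsymbol\omega\ge h_i\quad(i\notin I). \tag{12}
$$

While $I\ne\emptyset$, it applies Lemma 1 to $I$ and the real legs. If some pending product is then covered, it releases that product and applies the lemma again. Since $\mathbf G\ge\mathbf 0$, these operations preserve (12). They also keep $\boldsymbol\theta\le\mathbf 1$ and do not increase $\Phi$.

Eventually no pending product is covered, and at most $|I|$ real legs have a positive price. For each pending $j$ and real leg $k$, we then have $a_{kj}p_k<r_j$, so

$$
e_{kj}p_k\le\xi_{kj}a_{kj}p_k/r_j\le\xi_{kj}.
$$

Every pending product has $\bar\theta_j<1$, by part (b) of the first application of Lemma 1. Using (11) and the constraint in (9), we obtain

$$
\sum_{i\in I}\lambda_i\,\mathbf g_i'(\boldsymbol\theta-\boldsymbol\omega)
\ \le\ \sum_{j\in U}\boldsymbol\lambda'\mathbf G_j\sum_{k\le K:\,p_k>0}e_{kj}p_k
\ \le\ \sum_{k\le K:\,p_k>0}\ \sum_{j\in U}\xi_{kj}r_jy_j
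\ \le\ |I|\,T.
$$

Hence some active row has $\mathbf g_i'(\boldsymbol\theta-\boldsymbol\omega)\le T/\lambda_i$. By (12), this row satisfies $\mathbf g_i'\boldsymbol\omega\ge h_i$. The adversary removes it from $I$ and continues.

When $I$ is empty, $\boldsymbol\omega\in\Theta$. The adversary requests $\omega_j\Delta_j$ units of each pending product, so total demand is $\mathbf d(\boldsymbol\omega)\in\mathcal P$. By (7), the policy earns at most

$$
R+\sum_{j\in U}p_{K+j}\Delta_j\le\Phi\le\bar Z .
$$

This proves Step 3. Finally, $\bar Z-mT\ge\varphi^*-mT=T$, and Step 2 gives $\varphi(\mathbf y)\ge T$. □

### 5.2 Tightness

The factor $m+1$ arises because a limit can be either too small to use the demand that arrives or large enough to let cheap products close a leg.

**Proposition 3.** *Let $m\ge1$ and $\eta>0$.*

*(a) There is an instance with a $0$–$1$ matrix $\mathbf A$ and $m$ covering constraints in which all product limits guarantee at most $\big(\frac1{m+1}+\eta\big)\varphi^*$, with $\varphi^*>0$.*

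*(b) If products may consume several units of a leg, there is such an instance in which the same bound holds for every booking limit control, whatever the family $\mathcal S$.*

*For $m=1$, the uncertainty set can be taken to be a budget set.*

*Proof.* Take $m$ legs of unit capacity, an integer $M$, and $\epsilon\in(0,1/2)$. Each leg has $M$ *local* products. The $t$-th consumes $w_t$ units of that leg, has fare $w_t$, and has demand in $[0,1/w_t]$. Set $w_t=1$ for (a) and $w_t=2^t$ for (b).

Two *through* products consume one unit of every leg. The *sure* product has demand exactly $\epsilon$ and fare $1/\epsilon$. The *premium* product, indexed by $\star$, has demand in $[0,\epsilon]$ and fare $m/\epsilon$. The side constraints are

$$
\theta_\star+\sum_{j\text{ local to }k}\theta_j\ge1,\qquad k=1,\dots,m.
$$

Consider the policy that sells up to $1-2\epsilon$ of each leg to local products and accepts all through requests. It earns at least

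$$
1+m\theta_\star+m\min\{1-\theta_\star,1-2\epsilon\}\ge m+1-2m\epsilon .
$$

Now fix product limits in case (a), or any control in case (b). Call the $t$-th local product of a leg *restricted* if it belongs to a set $S$ with $y_S<2/(Mw_t)$.

Suppose that every leg has a restricted product. Send the full demand of one restricted product per leg, together with the sure product. This demand is in $\mathcal P$, and the revenue is at most $1+2m/M$.

Otherwise, some leg has no restricted product. First send $1/(Mw_t)$ units of its $t$-th local product, for every $t$. No limit rejects any of these requests. This is immediate in case (a). In case (b), let $t$ be the smallest index of these products in a set $S$. Their total quantity in $S$ is at most

$$
\sum_{t'\ge t}\frac{2^{-t'}}{M}\le\frac{2}{Mw_t}\le y_S .
$$

The leg thus fills, for a revenue of $1$. Then send both through products in full. They are rejected, and total demand is in $\mathcal P$.

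The control therefore guarantees at most $1+2m/M$. Letting $M\to\infty$ and $\epsilon\to0$ proves the bound. When $m=1$, the same argument works without the premium product, and $\mathcal P$ is then a budget set with $\Gamma=M-1$. □

Part (a) includes fixed bid prices, which are special product limits. It also extends to nesting by itinerary, since giving each product a private leg of ample capacity makes all itineraries distinct.

Part (b) shows that $m+1$ is the exact factor for the whole class of Perakis and Roels (2010), with covering constraints and general consumption matrices. It relies on their convention that a limit counts units of products. Limits that count seats would handle this particular instance.

### 5.3 Efficient Computation

We do not know how to compute the fixed point of Proposition 2 in polynomial time. A simpler rule comes within a factor of two of its guarantee, and within $1+o(1)$ as $m$ grows. It also needs no sign restriction on $\mathbf G$.

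For $a_{kj}>0$, let $\tau_{kj}=r_jc_k/a_{kj}$ be the revenue from filling leg $k$ with product $j$. For $\tau\in(0,\infty]$, obtain $\mathbf A^\tau$ from $\mathbf A$ by setting to zero every entry with $\tau_{kj}\ge\tau$. Let $F(\tau)$ be the value of (3) with the matrix $\mathbf A^\tau$, and let $(\mathbf x^\tau,\mathbf z^\tau)$ be an optimal solution. Define

$$
\mathbf y^\tau=\alpha_\tau(\mathbf x^\tau+\mathbf z^\tau),\qquad
\alpha_\tau=\frac{\tau}{\tau+F(\tau)},\qquad \alpha_\infty=1 .
$$

**Proposition 4.** *Consider any network and any uncertainty set with $m\ge1$ side constraints. Let $\tau$ maximize $\alpha_\tau F(\tau)$ over the candidates $\{\tau_{kj}\}\cup\{\infty\}$, which requires at most $KN+1$ LPs. Then*

$$
\varphi(\mathbf y^\tau)\ge\max\Big\{\varphi^{LP},\ \frac{\varphi^*}{(1+\sqrt m)^2}\Big\}.
$$

*Proof.* We first show that $\varphi(\mathbf y^\tau)\ge\alpha_\tau F(\tau)$ for every $\tau$. For $\tau=\infty$, this is the guarantee $\varphi^{LP}$ of (3).

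Let $\tau$ be finite. If no leg ends full, the sales are $\min\{\mathbf y^\tau,\mathbf d\}$ by (1). They earn at least $\alpha_\tau F(\tau)$, by (2) applied to $\alpha_\tau(\mathbf x^\tau,\mathbf z^\tau)$. If leg $k$ ends full, the products with $\tau_{kj}<\tau$ occupy at most $\alpha_\tau c_k$ of it. The remainder is sold for at least $\tau/c_k$ per unit of capacity. The revenue is then at least $(1-\alpha_\tau)\tau=\alpha_\tau F(\tau)$.

Next, every policy for $\mathbf A$ is feasible for $\mathbf A^\tau$, and under $\mathbf A^\tau$ every leg has $W_k\le\tau$. Proposition 1 thus gives

$$
\varphi^*\le F(\tau)+m\tau\qquad\text{for all }\tau>0 .
$$

We may assume that $\varphi^*>0$. For $\tau_0=\varphi^*/(m+\sqrt m)$, we get $F(\tau_0)\ge\varphi^*/(1+\sqrt m)$. Therefore

$$
\frac1{\alpha_{\tau_0}F(\tau_0)}=\frac1{F(\tau_0)}+\frac1{\tau_0}\le\frac{(1+\sqrt m)^2}{\varphi^*}.
$$

Rounding $\tau_0$ up to the nearest candidate leaves the matrix and $F$ unchanged and does not decrease $\alpha$. □

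For a budget set, these limits guarantee at least a quarter of the adaptive optimum on every network. They also satisfy the additive bounds of §4.

## 6. Examples

### 6.1 Single-Leg Example

Take one leg of unit capacity and $\Gamma+1$ products with $a_{1j}=r_j=\mu_j=\sigma_j=1$, under a budget $\Gamma$. Total demand is at least one, so accepting requests until the leg fills gives $\varphi^*=1$.

The adversary may, however, send only the product with the smallest limit. Hence $\varphi^{LP}=1/(\Gamma+1)$. Since $W_1=1$, both bounds of Corollary 1 hold with equality.

Now take $m$ disjoint copies, each with its own budget. Then $\varphi^*-\varphi^{LP}=\frac{\Gamma}{\Gamma+1}W^{(m)}$. The coefficient of $W^{(m)}$ in Proposition 1 therefore cannot be lowered for any $m\ge1$.

### 6.2 Large Network Example

Take $n^2$ separate legs of unit capacity. Each carries $n$ single-seat products with fares $1,\dots,n$ and $\mu_j=\sigma_j=1$. Let $\Gamma=n^3-n^2$, so that total demand is at least $n^2$.

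When demand is binary, the highest fare requested on a leg is at least the number of products requested there. The hindsight revenue is thus at least the total demand. It is concave in demand, so this bound extends to the whole box. A clairvoyant seller therefore always earns at least $n^2$.

Let $H_n=\sum_{t=1}^n1/t$. The vector with $\theta_j=1/(r_jH_n)$ lies in $\Theta$, so (3) gives $\varphi^{LP}\le n^2/H_n$. Every leg has $W_k=n$, and Proposition 1 yields

$$
\varphi^*\le n^2/H_n+n .
$$

Here partitions lose a factor of order at least $\log n$ against hindsight, but so does every policy. Propositions 2 and 4 would thus be false with worst-case hindsight revenue as the benchmark.

## 7. Conclusions

With divisible requests and an arbitrary order of arrivals, the maximin value of adaptivity is governed by the number of constraints that link the demands. Each constraint is worth at most one leg beyond the partition LP. For $m$ covering constraints, the exact worst-case ratio between adaptive policies and product limits is $m+1$. In particular, the budget LP of Perakis and Roels (2010) is nearly optimal among all policies whenever each leg is small relative to the network. Otherwise it can lose a factor $\Gamma+1$, and overlapping the limits reduces that loss to at most two.

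Two questions remain open. The first is whether the factor $m+1$ can be attained in polynomial time; for a budget, our algorithm attains four rather than two. The second is whether nests across itineraries improve on $m+1$ in the worst case when $\mathbf A$ is a $0$–$1$ matrix.
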